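# Sharp Distribution-Free Risk Bounds for the Local Linear Change Point Estimate

Claude

*Autonomous unpublished manuscript*

We study how accurately a jump of size $\gamma$ at a point $\tau$ is located by the difference of two one-sided local linear fits. The design is random with density $f$. The noise is atomless with variance $\sigma^2$ at $\tau$, and is otherwise arbitrary. The kernel is smooth, positive at the origin and zero at the far end, and $nh_n^2\to\infty$. Let $\hat\tau$ be the midpoint of the selected design interval, and let $R$ be the mean absolute value of the limit law of $nf(\tau)(\hat\tau-\tau)$. For every jump size, the infimum of $R$ over noise laws is exactly $\max(1/2,\,2\sigma^2/\gamma^2)$, and the supremum lies between $4\sigma^2/\gamma^2$ and $4\sigma^2/\gamma^2+3/2$. Over symmetric laws the supremum is equivalent to $3\sigma^2/\gamma^2$ as $\gamma/\sigma\to0$. We also find the exact constant in the worst-case tail of the error, counted in design points. The main tool is a relation between $R$ and the Hsu–Robbins series of the noise.

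*AMS subject classifications:* 62G08; 62G20; 60G50; 60E15.

*Key words and phrases:* change points; local linear regression; lower bounds; Hsu–Robbins series; Lipschitz majorant.

## 1. INTRODUCTION

This paper deals with the size of the error made when a jump in a regression function is located by comparing right and left smoothers. The approach was developed by Müller [18] with kernel estimates, and by Loader [15] with local polynomials and Gaussian noise. Grégoire and Hamrouni [9] studied it for a random design, asking of the errors only that they have mean zero and variance one, and obtained the rate $n^{-1}$. This is the order of the spacings of the design, so only the constant is open to improvement. We ask what the variance alone implies about that constant.

Three kinds of results are available.

For a fixed jump, estimates of least squares type converge to the maximizer of a two-sided random walk or compound Poisson process (Hinkley [12], K. S. Chan [6], Grønneberg *et al.* [10]). This limit depends on the whole noise distribution.

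If the noise law is fixed and the jump tends to zero, the limit becomes the maximizer of a Brownian motion with triangular drift (Yao [22], Bai [3]). Its mean absolute value is $3\sigma^2/\gamma^2$ design spacings.

Finally, there are bounds. Brunel [4] and H. P. Chan [5] give risk bounds under sub-Gaussian and Gaussian noise, and Mukherjee *et al.* [17] study the tails of the limit under heavy-tailed noise. With only a variance, the Hájek–Rényi inequality bounds the probability of missing by $j$ points by a multiple of $\sigma^2/(\gamma^2j)$, which is not summable.

We determine the range of the mean absolute value of the limit over all atomless noise laws. Up to a bounded number of spacings, it extends from $2\sigma^2/\gamma^2$ to $4\sigma^2/\gamma^2$, whatever the jump size. Thus the Brownian approximation is not uniform in the noise law, but for small jumps it errs by at most one third in either direction. No noise law, and no kernel or bandwidth allowed in Section 2, brings the constant below 2. For small jumps, a constant above 3 requires asymmetric noise.

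The proof relates the error to the series $\sum_kP(|S_k|\ge k)$ of Hsu and Robbins [13], where $S_k$ is a sum of $k$ rescaled errors. Heyde [11] found the asymptotic behaviour of this series for a fixed law, and Pruss [19] bounded it on both sides up to absolute constants. The closest result to our bounds on the series is Daley's renewal inequality [7], which yields their leading terms. We sharpen these to an exact form.

The passage from the series to the two-sided maximizer is the main new step. It uses the contact points of the walk with its least Lipschitz majorant. For Lévy processes, the regenerative structure of such points and the law of their spacings are due to Abramson and Evans [1].

Section 2 gives the model and the limit law. The results are stated in Section 3, where the shorter proofs are also given. Section 4 constructs the extremal noise laws and discusses some related questions. The remaining proofs are in Section 5.

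## 2. THE MODEL AND THE LIMIT LAW

The data are independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad m=m_0+\gamma I_{[\tau,1]},\qquad \gamma>0,\quad 0<\tau<1.$$
We make the following assumptions.

(A1) The $X_i$ have a continuous positive density $f$ on $[0,1]$.

(A2) The function $m_0$ is twice continuously differentiable, $\sigma(\cdot)$ is continuous, and $\sigma=\sigma(\tau)>0$.

(A3) The $\varepsilon_i$ are i.i.d. and independent of the design. Their law is atomless, with mean 0 and variance 1.

(A4) The kernel $K\ge0$ is twice continuously differentiable on $[0,1]$, vanishes on $[1,\infty)$, and has $K(0)>0$. The bandwidth $h=h_n$ satisfies $h\to0$ and $nh^2\to\infty$.

The bandwidth condition is stronger than that of [9]. It allows the usual order $n^{-1/5}$.

Let $\hat m_\pm(t)$ be the value at $t$ of the least squares line fitted, with weights $K(|X_i-t|/h)$, to the observations with $\pm(X_i-t)>0$. Put $\hat\gamma(t)=\hat m_+(t)-\hat m_-(t)$, or $\hat\gamma(t)=0$ if one of the lines is not unique.

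The function $\hat\gamma$ jumps at the design points and need not attain its supremum. We therefore let $\hat\imath$ be the first index $i$ that maximizes the supremum of $\hat\gamma$ over $(X_{(i)},X_{(i+1)})\cap[h,1-h]$, where $X_{(0)}=0$ and $X_{(n+1)}=1$. We set
$$\hat\tau=\tfrac12\big(X_{(\hat\imath)}+X_{(\hat\imath+1)}\big).$$
Let $i_0$ be the index of the design interval that contains $\tau$.

The relevant noise-to-signal ratio is
$$r=4\sigma^2/\gamma^2.$$
Let $(\xi_k)_{k\in\mathbb Z}$ be independent copies of $\xi=-2\sigma\varepsilon_1/\gamma$. Define the two-sided walk by $S_0=0$ and $S_k-S_{k-1}=\xi_k$, and put
$$T=\arg\max_{j\in\mathbb Z}\,(S_j-|j|).$$
The maximizer exists by the strong law, and it is a.s. unique because $\xi$ has no atoms. Let $\cdots<\Gamma_0<0<\Gamma_1<\cdots$ be a unit Poisson process on $\mathbb R$, independent of the walk.

**PROPOSITION 2.1.** *Under* (A1)–(A4),
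$$\big(\hat\imath-i_0,\ nf(\tau)(X_{(\hat\imath)}-\tau),\ nf(\tau)(X_{(\hat\imath+1)}-\tau)\big)\xrightarrow{\mathscr D}(T,\Gamma_T,\Gamma_{T+1}).$$

This is the familiar least squares limit. We prove it in Section 5.3 because the limit process printed in [9, Theorem 3.1] has an additional drift between the Poisson points. Expansion (12) below shows that under our assumptions there is no such drift.

Our object of study is the asymptotic risk
$$R=E\left|\frac{\Gamma_T+\Gamma_{T+1}}2\right|=E|T|+\frac12 .$$
The second equality holds because $E|\Gamma_j+\Gamma_{j+1}|=2|j|+1$ for every $j\in\mathbb Z$.

By Fatou's lemma, $\liminf nf(\tau)E|\hat\tau-\tau|\ge R$. Upper bounds on $R$ concern the limit law only. The choice of the midpoint matters little: since $E(\Gamma_{T+1}-\Gamma_T)\le2$, any other point of the selected closed interval gives limit laws whose mean absolute value is within 1 of $R$.

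As the noise law varies subject to (A3), the law of $\xi$ runs through the class $\mathscr P_r$ of all atomless laws with mean 0 and variance $r$. We write $\mathscr P_r^s$ for its symmetric members.

## 3. THE MAIN RESULTS

Consider the Hsu–Robbins series
$$A=\sum_{k\ge1}P(|S_k|\ge k).$$
Our central result is that $A$ and $r$ determine the risk to within half a spacing.

**THEOREM 3.1.** *For every $r>0$ and every law in $\mathscr P_r$,*
$$\left|R-\frac A2-\frac r4-\frac34\right|\le\frac12\qquad\text{and}\qquad R\le A+\frac12. \tag{1}$$

The proof is deferred to Section 5.1. For a fixed law of $\varepsilon_1$, Heyde's theorem [11] states that $A/r\to1$ as $r\to\infty$. So (1) gives the Brownian value $R\sim3\sigma^2/\gamma^2$ with no moment condition beyond the variance. When the law is free to vary, $A$ behaves as follows.

**THEOREM 3.2.** (a) *For every law with mean 0 and variance $r$, with or without atoms,*
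$$\frac{(r-1)_+}2\le A\le\frac{3r+1}2. \tag{2}$$
*The left side is the infimum of $A$ for every $r$, even over $\mathscr P_r^s$. The right side is attained whenever $r$ is an odd integer.*

(b) *On $\mathscr P_r^s$ with $r\ge1$, we have $A\le r+11r^{2/3}$.*

Together, the two theorems give the range of the risk.

**THEOREM 3.3.** *Let $r=4\sigma^2/\gamma^2$.*

(a) *For every $r>0$,*
$$\inf_{\mathscr P_r}R=\inf_{\mathscr P_r^s}R=\max\left(\frac12,\ \frac{2\sigma^2}{\gamma^2}\right).$$

(b) *For every $r>0$,*
$$\frac{4\sigma^2}{\gamma^2}\le\sup_{\mathscr P_r}R\le\frac{4\sigma^2}{\gamma^2}+\frac32.$$

(c) *For $r\ge1$,*
$$\frac{3\sigma^2}{\gamma^2}-\frac14\le\sup_{\mathscr P_r^s}R\le\frac{3\sigma^2}{\gamma^2}+7r^{2/3}.$$

*Proof of Theorem* 3.3. By (1),
$$\frac A2+\frac r4+\frac14\le R\le\frac A2+\frac r4+\frac54.$$
With (2) this gives $r/2\le R\le r+3/2$, and $R\ge1/2$ is trivial. Since $R\le A+1/2$, the infimum in Theorem 3.2(a) completes (a). Example 2 of Section 4 shows that $\sup_{\mathscr P_r}A\ge(3r-1)/2$, which completes (b).

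The upper bound in (c) follows from Theorem 3.2(b). For Gaussian $\xi$ we have $A=\sum_kP(\xi^2\ge k)\ge r-1$, and the lower bound follows. ∎

To prove Theorem 3.2 we write $A=A_++A_-$, where $A_\pm=\sum_{k\ge1}P(\pm S_k\ge k)$. Let $W_\pm$ have the law of $\max_{k\ge0}(\pm S_k-k)$, and put $w_\pm=EW_\pm$. These means are finite because $\xi$ has finite variance [2, Chap. X].

Part (a) of the next lemma is essentially Daley's inequality [7]. We include the argument because we shall need a case of equality.

**LEMMA 3.1.** *For every law with mean 0 and variance $r$:*

(a) $w_\pm\le A_\pm\le r-w_\pm$;

(b) $w_++w_-\ge(r-1)/2$.

*Proof of Lemma* 3.1. If $U$ and $U'$ have the same law and $U-U'$ is integrable, then $E(U-U')=0$. This follows by truncating both variables at the same level and using dominated convergence.

Take $W_+$, $W_-$ and $\xi$ independent, and put
$$\tilde W_\pm=(W_\pm\pm\xi-1)_+,\qquad I_\pm=(1\mp\xi-W_\pm)_+ .$$
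Then $\tilde W_\pm$ has the law of $W_\pm$. Moreover $\tilde W_\pm-I_\pm=W_\pm\pm\xi-1$ and $\tilde W_\pm I_\pm=0$. Applying the first remark to these variables and to their squares gives Kingman's identities [14],
$$EI_\pm=1,\qquad EI_\pm^2+2w_\pm=1+r. \tag{3}$$

(a) It is enough to treat the sign $+$. Let $Q_k=S_k-k$, let $N$ be the first $k\ge1$ with $Q_k<0$, and let $H=-Q_N$. The walk reflected at zero regenerates at time $N$, and its stationary law is that of $W_+$ [2, Chap. X]. Hence
$$E\sum_{k=0}^{N-1}Q_k=w_+EN,\qquad EH=EN,\qquad EH^2=EN\cdot EI_+^2.$$
Let $V(y)=\sum_{i\ge0}P(H_1+\dots+H_i\le y)$, where the $H_i$ are independent copies of $H$. Cutting the path at its strict descending ladder epochs, we obtain
$$1+A_+=\sum_{k\ge0}P(Q_k\ge0)=E\sum_{k=0}^{N-1}V(Q_k).$$
Wald's identity and Lorden's inequality [16] give
$$\frac y{EH}\le V(y)\le\frac y{EH}+\frac{EH^2}{(EH)^2},\qquad y\ge0. \tag{4}$$
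The lower bound, with $V(Q_0)=1$ for the first term, yields $1+A_+\ge1+w_+$. The upper bound yields $1+A_+\le w_++EI_+^2=1+r-w_+$.

(b) Put $Z=W_++\xi-W_-$ and $F(z)=z|z|$. The variables
$$Z-1+I_+=\tilde W_+-W_-,\qquad Z+1-I_-=W_+-\tilde W_-$$
have the same law. The first equals $-W_-$ when $I_+>0$, and the second equals $W_+$ when $I_->0$. Therefore
$$F(Z-1+I_+)=F(Z-1)+I_+^2+2I_+W_-,$$
$$F(Z+1-I_-)=F(Z+1)-I_-^2-2I_-W_+.$$
The difference of these two expressions is integrable, so it has mean zero. Since $I_\pm$ is independent of $W_\mp$, (3) gives
$$E[F(Z+1)-F(Z-1)]=2(1+r).$$
On the other hand,
$$F(Z+1)-F(Z-1)\le4\max(1,|Z|)\le4(1+\tilde W_++\tilde W_-).$$
Taking expectations proves (b). ∎

*Proof of Theorem* 3.2. (a) The lemma gives $w_++w_-\le A\le2r-w_+-w_-$, and then (2). Sharpness is shown in Examples 1 and 2.

(b) Let $\Pi$ be a unit Poisson process on $[0,\infty)$ with arrival times $\Theta_k$, independent of the walk. The variable $S_{\Pi(s)}$ has characteristic function $e^{-s\psi(u)}$, where by symmetry
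$$0\le\psi(u)=1-E\cos u\xi\le ru^2/2.$$
For $x,s>0$, Fourier inversion gives
$$P(|S_{\Pi(s)}|\le xs)=\lim_{b\to\infty}\frac2\pi\int_0^b\frac{\sin(xsu)}u\,e^{-s\psi(u)}\,du.$$
The truncated integrals are averages of sine integrals, so they are bounded uniformly in $b$ and $s$. Thus, for $\lambda>0$,
$$\int_0^\infty e^{-\lambda s}P(|S_{\Pi(s)}|\le xs)\,ds=\frac2\pi\int_0^\infty\frac{x\,du}{(\lambda+\psi(u))^2+x^2u^2}.$$
The right side decreases when $\psi(u)$ is replaced by $ru^2/2$, which corresponds to Brownian motion with variance $r$. We pass to complements and let $\lambda\downarrow0$. Since $s\mapsto P(\Pi(s)=k)$ is the density of $\Theta_{k+1}$, we get, with $G$ standard normal,
$$\sum_{k\ge1}P(|S_k|>x\Theta_{k+1})=\int_0^\infty P(|S_{\Pi(s)}|>xs)\,ds\le\int_0^\infty P(rG^2>x^2s)\,ds=\frac r{x^2}.$$
Take $x=1/(1+2\delta)$ with $0<\delta\le1$. Then
$$A\le r(1+8\delta)+\sum_{k\ge1}P\big(\Theta_{k+1}\ge(1+2\delta)k\big).$$
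For $k\ge2/\delta$ we have $(1+2\delta)k\ge(1+\delta)(k+1)$. Lemma 3.1(a), applied to the law of $(\Theta_1-1)/\delta$, therefore bounds the last series by $2/\delta+1/\delta^2\le3/\delta^2$. The choice $\delta=r^{-1/3}$ ends the proof. ∎

Our last result concerns the tail. It is proved in Section 5.2.

**THEOREM 3.4.** (a) *For every law in $\mathscr P_r$ and every integer $j\ge1$,*
$$P(|T|\ge j)\le\frac{r+1}{2j-1}.$$

(b) *For every $\eta>0$ there is a constant $C$ such that, for all $r>0$ and all integers $j\ge C(r+1)$,*
$$\Big|\,j\sup_{\mathscr P_r}P(|T|\ge j)-\frac r4\Big|\le\eta(r+1).$$

Consider the confidence interval $[X_{(\hat\imath-j+1)},X_{(\hat\imath+j)}]$. By (b), the least $j$ for which it has asymptotic coverage at least $1-\alpha$ under every noise law in (A3) is equivalent to $\sigma^2/(\gamma^2\alpha)$ as $\alpha\to0$.

## 4. EXAMPLES AND RELATED QUESTIONS

*Example 1: the most favourable noise.* If $r<1$, any law in $\mathscr P_r^s$ carried by $(-1,1)$ has $A=0$. For $r\ge1$, fix $0<v<1$ and let
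$$\xi=\zeta+B\chi. \tag{5}$$
Here $\zeta$ is symmetric and atomless, with $|\zeta|<1$ and variance $v$. The variable $\chi$ is independent of $\zeta$. It equals $1$ and $-1$ with probability $p/2$ each and is otherwise zero, where $p=(r-v)/B^2$. We let $B\to\infty$.

Fix $0<\delta<1$ and $\Lambda>2$. The event $|S_k|\ge k$ requires a nonzero $\chi_i$ with $i\le k$. We split $A$ into three parts.

(1) For $k\le\Lambda B$, two or more nonzero $\chi_i$ contribute at most $\sum_{k\le\Lambda B}(kp)^2=O(1/B)$.

(2) For $k\le\Lambda B$, exactly one nonzero $\chi_i$ contributes at most
$$\sum_{k\le\Lambda B}kp\,P(|\zeta_1+\dots+\zeta_k|\ge k-B)\le(1+\delta)^2\,\frac{r-v}2+o(1).$$
Here Chebyshev's inequality is used for $k>(1+\delta)B$.

(3) We have $ES_k^4\le3r^2k^2+kE\xi^4$ and $E\xi^4=O(B^2)$. So the terms with $k>\Lambda B$ contribute at most $C_r\Lambda^{-2}+o(1)$.

Hence $\limsup_{B\to\infty}A\le(r-v)/2$. Letting $v\uparrow1$ gives the infimum in Theorem 3.2(a).

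*Example 2: a nearly least favourable noise.* Let $\xi^0$ equal $1$ with probability $r_0/(1+r_0)$ and $-r_0$ otherwise. It has mean 0 and variance $r_0$. For this law $w_+=0$ and
$$A_+=\sum_{k\ge1}\Big(\frac{r_0}{1+r_0}\Big)^k=r_0.$$
Lemma 3.1 gives $A_-\ge w_-\ge(r_0-1)/2$, so $A\ge(3r_0-1)/2$.

Suppose that $r_0$ is an odd integer. The walk $-S^0_k-k$ then lives on the even integers, and its only downward step is $-2$. Thus $H=2$ and $EN=2$, and the upper bound in (4) is an equality at even $y$. Also $EI_-^2=2$, so $w_-=(r_0-1)/2$ by (3). It follows that $A_-=r_0-w_-$ and $A=(3r_0+1)/2$.

To remove the atoms, take any $0<r_0<r$ and put $\xi=\theta\xi^0+\eta U$. Here $U$ is uniform on $(-1,1)$ and independent of $\xi^0$, and $\theta>0$ solves $\theta^2r_0+\eta^2/3=r$. For small $\eta>0$ we have $\theta>1+\eta$, so $|S^0_k|\ge k$ implies $|S_k|\ge k$. Letting $r_0\uparrow r$ gives $\sup_{\mathscr P_r}A\ge(3r-1)/2$.

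*The probability of the correct interval.* Section 4 of [9] discusses $P(\hat\imath=i_0)$ as a criterion for choosing the bandwidth. By Lemma 5.1 below, its limit is
$$P(T=0)=\frac1{EL}=\exp\Big(-\sum_{k\ge1}\frac{P(|S_k|\ge k)}k\Big).$$
That lemma also gives $EL\le EL^2/EL=2A+1$. Hence $P(T=0)\ge1/(3r+2)$ throughout $\mathscr P_r$.

In the other direction, take Example 2 with $r_0<r$ odd. The walks $\pm S^0_k-k$ have $EN=r_0+1$ and $EN=2$. The classical formula $EN=\exp\sum_kP(Q_k\ge0)/k$ [8, Chap. XII] then shows that the atomless version has $P(T=0)\le1/(2r_0+2)$. We have not determined the best constant between 2 and 3.

*Scope.* Theorems 3.1–3.4 are statements about the walk. They apply to every procedure whose error in index converges to $T$, including least squares for a shift in an i.i.d. sequence. They are not lower bounds over all estimates, and a method that exploits the shape of the noise may do better. The exact supremum in Theorem 3.3(b) remains undetermined within an interval of length $3/2$.

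## 5. PROOF OF THEOREM 3.1 AND REMAINING PROOFS

### 5.1. *Contact Points and Proof of Theorem* 3.1

The law of $\xi$ is now in $\mathscr P_r$. Call $k\in\mathbb Z$ a *contact point* if
$$S_j-S_k<|j-k|\qquad\text{for all }j\ne k.$$
Let $\mathscr C$ be the set of contact points, and let $T(k)$ maximize $j\mapsto S_j-|j-k|$. By the triangle inequality, $T(k)\in\mathscr C$. The stationary set $\mathscr C$ is thus nonempty, so $P(0\in\mathscr C)>0$. By the ergodic theorem it is unbounded in both directions.

Under $P^\circ=P(\,\cdot\mid0\in\mathscr C)$, let $L$ be the first positive contact point and let $D=S_L$. Then $|D|<L$. Probabilities and expectations of functions of $(L,D)$ always refer to $P^\circ$.

For a nonnegative functional $\Phi$ of the increments, write $\Phi_k$ for its value when the origin is moved to $k$. Kac's formula states that
$$E\Phi=\frac1{EL}\,E^\circ\sum_{k=0}^{L-1}\Phi_k,\qquad EL=\frac1{P(0\in\mathscr C)}. \tag{6}$$

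**LEMMA 5.1.** *We have $EL=\exp\sum_{k\ge1}P(|S_k|\ge k)/k$, and*
$$EL^2=(2A+1)\,EL,\qquad ED^2=r\,EL. \tag{7}$$

*Proof of Lemma* 5.1. *Step 1: regeneration.* Call a block $(x_1,\dots,x_l)$, with partial sums $s_0=0,s_1,\dots,s_l$, *admissible* if
$$s_j<j\quad(0<j\le l),\qquad s_j-s_l<l-j\quad(0\le j<l).$$
These inequalities add along consecutive blocks. Hence $0=k_0<\dots<k_q$ are all contact points if and only if three conditions hold:

(i) the $q$ blocks of increments between them are admissible;

(ii) $S_j<|j|$ for all $j<0$;

(iii) $S_{k_q+j}-S_{k_q}<j$ for all $j>0$.

They are consecutive contact points if and only if, in addition, none of the blocks splits into two admissible blocks.

Events (ii) and (iii) are independent of each other and of the blocks, and the product of their probabilities is $P(0\in\mathscr C)$. It follows that, under $P^\circ$, the blocks between successive contact points are i.i.d. It also follows that $u_k=P^\circ(k\in\mathscr C)$ is the $P$-probability that $(\xi_1,\dots,\xi_k)$ is admissible.

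*Step 2: the law of $L$.* We follow Spitzer's combinatorial argument [21]. A block is admissible exactly when all slopes of the least concave majorant of its partial sums lie in $(-1,1)$.

Call a block a *face* if $s_j<js_l/l$ for $0<j<l$. Since the law is atomless, a.s. exactly one cyclic shift of $(\xi_1,\dots,\xi_l)$ is a face. So this block is a face with slope in $dx$ with probability $l^{-1}P(S_l/l\in dx)$.

Almost every block is uniquely a concatenation of faces with strictly decreasing slopes, namely those of its majorant. Requiring $q$ faces to appear in decreasing order of slope produces a factor $1/q!$. Summing over $q$ gives, for $0<z<1$,
$$\frac1{1-Ez^L}=\sum_{k\ge0}u_kz^k=\exp\sum_{l\ge1}\frac{z^l}lP(|S_l|<l).$$
Equivalently,
$$\sum_{j\ge0}P(L>j)z^j=\exp\sum_{l\ge1}\frac{z^l}lP(|S_l|\ge l).$$
Letting $z\uparrow1$ gives the formula for $EL$. Taking logarithmic derivatives first gives $E[L(L-1)]/(2EL)=A$, which is the first identity in (7). In particular, $L$ and $D$ are square integrable by (2).

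*Step 3: the variance of $D$.* Let $k_q$ be the $q$th positive contact point. Under $P^\circ$, the variable $S_{k_q}$ is a sum of $q$ independent copies of $D$, and $k_q/q\to EL$ a.s. The strong law for $S$ gives $ED=0$. Hence $S_{k_q}/\sqrt q$ converges in law to $N(0,ED^2)$.

On the other hand, the central limit theorem for $S_k$ remains valid under any probability that is absolutely continuous with respect to $P$ (Rényi [20]). Also $P^\circ\le EL\cdot P$, so Kolmogorov's maximal inequality shows that $(S_{k_q}-S_{\lfloor qEL\rfloor})/\sqrt q\to0$ in $P^\circ$-probability. The limit law is therefore also $N(0,rEL)$. ∎

We now express the law of $T$ through $(L,D)$. Suppose that $0$ and $L$ are consecutive contact points and that $0\le k<L$.

For $j<0$ we have $S_j-|j-k|<-k$, so $T(k)\ge0$. Similarly $T(k)\le L$. Since $T(k)$ is a contact point, it is $0$ or $L$. It is $0$ exactly when $-k>D-(L-k)$.

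Put
$$\ell_\pm=\frac{L\pm D}2,\qquad\nu_\pm=\lfloor\ell_\pm\rfloor.$$
The numbers $\ell_\pm$ are positive and a.s. not integers, so $\nu_-+\nu_+=L-1$. We have just seen that $T(k)=0$ if and only if $k<\ell_-$. As $k$ runs from $0$ to $L-1$, the difference $T(k)-k$ thus takes each value in $\{-\nu_-,\dots,\nu_+\}$ once. By (6), for $\varphi\ge0$,
$$E\varphi(T)=\frac1{EL}\,E\sum_{j=-\nu_-}^{\nu_+}\varphi(j). \tag{8}$$

Take $\varphi(j)=|j|$ and write $\Delta=\nu_+-\nu_-$. Then
$$E|T|=\frac{E[\nu_-(\nu_-+1)+\nu_+(\nu_++1)]}{2EL}=\frac{E[L^2+\Delta^2-1]}{4EL}. \tag{9}$$
Since $|\Delta|\le L-1$, the right side is at most $E[L(L-1)]/(2EL)=A$. This is the second inequality in (1).

Substituting (7) in (9) gives
$$R=\frac A2+\frac r4+\frac34+\frac{E[\Delta^2-D^2-1]}{4EL}.$$
Finally, $|\Delta-D|<1$ implies
$$|\Delta^2-D^2-1|\le2|\Delta|+2\le2L.$$
This proves the first inequality in (1). ∎

### 5.2. *Proof of Theorem* 3.4

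By (8),
$$P(|T|\ge j)=\frac{E[(\nu_--j+1)_++(\nu_+-j+1)_+]}{EL}. \tag{10}$$

(a) For every integer $\nu\ge0$,
$$\nu(\nu+1)-2(2j-1)(\nu-j+1)=(\nu-2j+1)(\nu-2j+2)\ge0.$$
So (9) and (10) give $P(|T|\ge j)\le E|T|/(2j-1)$. By Theorem 3.3(b), $E|T|\le r+1$.

(b) *Upper bound.* Fix $0<\delta<1/2$ and $\Lambda>1$. Put $y=\delta j$ and assume $y\ge2$. We split the expectation in (10) into three cases.

If $\min(\ell_-,\ell_+)\le y$, one of the two terms vanishes. The other is at most
$$(|D|+y-j+1)_+\le\frac{D^2}{4(j-1-y)}.$$
By (7), this case contributes at most $r/(4(j-1-y))$.

If $L>\Lambda j$, the sum of the two terms is at most $L\le L^2/(\Lambda j)$. By (7) and (2), this case contributes at most $(3r+2)/(\Lambda j)$.

The remaining case contributes at most $\Lambda j\,P(\min(\ell_-,\ell_+)>y)/EL$. On the event $\min(\ell_-,\ell_+)>y$, there are at least $y/2$ integers $k$ with $|k-\ell_-|\le y/2$. Each satisfies $y/2<k<L-y/2$. Since $T(k)\in\{0,L\}$, each also satisfies
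$$S_k<\max(-k,\ D-L+k)=-\ell_-+|k-\ell_-|.$$
Consequently
$$S_0-S_k>\frac{\ell_-}2\ge\frac k3,\qquad S_L-S_k>\frac{\ell_+}2\ge\frac{L-k}3.$$
We apply (6), the independence of the two halves of the walk, and Doob's inequality for the reversed martingale $S_i/i$. This gives
$$\frac y2\cdot\frac{P(\min(\ell_-,\ell_+)>y)}{EL}\le P\Big(\sup_{i\ge y/2}\frac{|S_i|}i\ge\frac13\Big)^2\le\Big(\frac{18r}y\Big)^2.$$

Adding the three contributions,
$$jP(|T|\ge j)\le\frac r{4(1-\delta-1/j)}+\frac{3r+2}\Lambda+\frac{648\Lambda r^2}{\delta^3j}.$$
It remains to choose $\delta$ small, then $\Lambda$ large, then $C$ large.

*Lower bound.* Let $j\ge r+1$. Use (5) with $B=2j$ and $p=(r-v)/(4j^2)$, where now $|\zeta|<1/(2j)$ and the variance $v$ is arbitrarily small.

Suppose that exactly one $\chi_i$ with $-2j<i\le2j$ is nonzero. Suppose also that, for some $k$ with $j\le k<2j$, either $\chi_k=1$ or $\chi_{1-k}=-1$. Then $S_i-|i|\le0$ for all $|i|<j$, while $S_k-k$ or $S_{-k}-k$ is positive. So $|T|\ge j$. These $2j$ events are disjoint, and therefore
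$$P(|T|\ge j)\ge jp(1-p)^{4j}\ge\frac{r-v}{4j}\Big(1-\frac rj\Big).$$
Letting $v\downarrow0$ completes the proof. ∎

### 5.3. *Proof of Proposition* 2.1

*Step 1: uniform approximation.* Let $g$ be of bounded variation and vanish on $(1,\infty)$. For marks $b=(b_i)$, put
$$U^\pm[g,b](t)=\frac1{nh}\sum_{i:\,\pm(X_i-t)>0}g\Big(\frac{|X_i-t|}h\Big)b_i.$$
Take $b_i$ equal to $1$, $m(X_i)$ or $\sigma(X_i)\varepsilon_i$. The process $x\mapsto n^{-1}\sum_ib_iI\{X_i\le x\}$ is then uniformly within $O_P(n^{-1/2})$ of its mean. For the first two choices this follows from the Kolmogorov–Smirnov bound, since $m$ has bounded variation. For the third it follows from Kolmogorov's inequality, conditionally on the design. Integration by parts gives
$$\sup_t|U^\pm[g,b](t)-EU^\pm[g,b](t)|=O_P\big((nh^2)^{-1/2}\big)=o_P(1).$$

Write $K_l(u)=u^lK(u)$, $\kappa_l=\int_0^1K_l$ and $s_l^\pm=U^\pm[K_l,1]$. Then
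$$\hat m_\pm=a_0^\pm U^\pm[K_0,Y]+a_1^\pm U^\pm[K_1,Y],\qquad(a_0^\pm,a_1^\pm)=\frac{(s_2^\pm,\,-s_1^\pm)}{s_0^\pm s_2^\pm-(s_1^\pm)^2}.$$
Uniformly on $[h,1-h]$ we have $s_l^\pm(t)=f(t)\kappa_l+o_P(1)$, and hence
$$\hat\gamma(t)=\gamma\Big(1-\int_0^{|t-\tau|/h}M(u)\,du\Big)+o_P(1),\qquad M(u)=\frac{(\kappa_2-\kappa_1u)K(u)}{\kappa_0\kappa_2-\kappa_1^2}.$$

The function $M$ is positive at 0, changes sign at most once, and has integral 1. So $\inf_{v\ge\delta}\int_0^vM>0$ for each $\delta>0$. We can therefore choose $\delta_n\to0$ with $nh\delta_n\to\infty$ such that
$$P\Big(\sup_{t\in[h,1-h],\ |t-\tau|\ge\delta_nh}\hat\gamma(t)<\hat\gamma(\tau)\Big)\to1.$$

*Step 2: local expansion.* All estimates in this step are uniform over the points $t$ with $|t-\tau|\le\delta_nh$ that are not design points.

Let $i_0+j$ be the index of the design interval containing $t$. Put $J=1+|j|$, and let $\sum'$ denote summation over the $|j|$ design points between $\tau$ and $t$. The exponential representation of uniform spacings and the strong law give
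$$n|t-\tau|=O_P(1)J,\qquad{\sum}'|\varepsilon_i|=O_P(1)J.$$
For $t>\tau$ and $g=K_l$, which is continuous at 1, we have the exact formula
$$nh\big(U^\pm[g,b](t)-U^\pm[g,b](\tau)\big)=\mp g(0){\sum}'b_i\mp n\int_\tau^tU^\pm[g',b](s)\,ds. \tag{11}$$
For $t<\tau$ the first term on the right changes sign. With $b=1$, (11) gives $nh(s_l^\pm(t)-s_l^\pm(\tau))=O_P(1)J$. The same bound then holds for $a_0^\pm$ and $a_1^\pm$.

Now write $Y_i=m_0(\tau)+\gamma I\{X_i\ge\tau\}+e_i$. The fits are linear in the responses and reproduce constants, so the first term does not affect $\hat\gamma$.

For the step term, the contribution to $\hat\gamma(\tau)$ is exactly $\gamma$. At $t$, each of the $|j|$ intervening points lies on the wrong side and has weight $(M(0)/f(\tau)+o_P(1))/(nh)$. So the step term contributes
$$-\gamma|j|\Big(\frac{M(0)}{f(\tau)}+o_P(1)\Big)$$
to $nh(\hat\gamma(t)-\hat\gamma(\tau))$.

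For the $e_i$, Step 1 and the continuity of $m_0$ show that $U^\pm[K_l,e]$ and $U^\pm[K_l',e]$ are uniformly $o_P(1)$ within distance $h$ of $\tau$. We combine this with (11), the bound on the increments of the $a_l^\pm$, and $K_1(0)=0$. The $e_i$ then contribute
$$-\operatorname{sign}(j)\,\big(a_0^+(t)+a_0^-(t)\big)K(0){\sum}'e_i+o_P(1)J=-\operatorname{sign}(j)\,\frac{2\sigma M(0)}{f(\tau)}{\sum}'\varepsilon_i+o_P(1)J.$$

Let $\xi_k$ be $-2\sigma/\gamma$ times the error attached to $X_{(i_0+k)}$, and complete the sequence to all $k\in\mathbb Z$ with independent copies. This sequence is i.i.d. and independent of the design. We have shown that
$$\frac{nhf(\tau)}{\gamma M(0)}\big(\hat\gamma(t)-\hat\gamma(\tau)\big)=S_j-|j|+o_P(1)(1+|j|). \tag{12}$$

*Step 3: conclusion.* By the uniqueness of $T$ and the strong law,
$$\inf_{j\ne T}\frac{(S_T-|T|)-(S_j-|j|)}{2+|T|+|j|}>0\quad\text{a.s.}$$
The law of this infimum does not depend on $n$. Since $nh\delta_n\to\infty$, the design interval of index $i_0+T$ lies within $\delta_nh$ of $\tau$ with probability tending to one. Step 1 and (12) now give $P(\hat\imath-i_0=T)\to1$.

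Finally, the variables $nf(\tau)(X_{(i_0+k)}-\tau)$, $k\in\mathbb Z$, converge to $(\Gamma_k)$ in finite-dimensional distributions and are independent of $T$. ∎
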